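# The price of linearity in the classification of sparse high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two normal populations with a common covariance matrix are best separated by a hyperplane, and the standard classifiers for rare and weak features are accordingly linear. We ask whether this restriction is harmless when the covariance matrix is unknown. The model has $b$ independent feature blocks of fixed size, few of them useful, and training samples of size $n\sim b^\theta$. We find the logarithm of the minimax risk, with its exact constant, over all classifiers and over linear ones. Over all classifiers, not knowing the covariance blocks costs nothing. For linear classifiers there is a second phase boundary, obtained from the classification boundary by replacing $\theta$ with $2\theta$. Below it, linear rules are fully efficient. Above it, their minimax risk is $b^{-(2\kappa+o(1))n}$ with an explicit $\kappa$, so their error exponent falls short of the optimal one by a power of $b$. Polynomial rules of any fixed degree have the same defect. Both exponents are attained adaptively. The best linear rule thresholds where a weighted Kolmogorov–Smirnov process last crosses a given level, and thresholding at the maximum of that process can be strictly worse.

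**MSC2020 subject classifications:** Primary 62H30, 62C20; secondary 60F10.

**Keywords and phrases:** Rare and weak features, block-diagonal covariance, error exponent, linear classifier, higher criticism.

## 1. Introduction

When features far outnumber observations and few of them are informative, it is customary to screen the features and pass the survivors to Fisher's linear rule. The theory of such procedures is organized around a phase diagram. Donoho and Jin [3], Jin [9] and Ingster et al. [8] located the boundary between success and failure for independent features. Fan et al. [5] treated sparse precision matrices, and Moryoussef and Kipnis [12] a growing number of classes. In this literature, a classifier is optimal if its risk tends to zero whenever that is possible.

Pavlenko et al. [14] studied a model with independent feature blocks whose covariance matrices are completely unrestricted. They proved consistency of linear threshold rules in part of the classification region, and proposed weighted Kolmogorov–Smirnov thresholds for the rest. Their guarantee covers a smaller region when the covariance matrix $\Sigma$ is estimated, a loss that they attribute to not knowing $\Sigma$.

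This raises two questions. How much does ignorance of $\Sigma$ slow down the convergence of the risk? And should a classifier still be linear once $\Sigma$ is unknown? We answer them in terms of the error exponent, that is, minus the logarithm of the minimax risk. The answer involves an explicit function $h$ of sparsity and signal strength, for which the classification region is $\{h>\theta\}$, an explicit sequence $E_b=b^{h-\theta+o(1)}$, and a constant $\kappa$. Up to a factor $1+o(1)$, the exponents are as follows.

| | $\Sigma$ known | $\Sigma$ unknown, $\theta<h<2\theta$ | $\Sigma$ unknown, $h>2\theta$ |
|---|---|---|---|
| All classifiers | $E_b$ | $E_b$ | $E_b$ |
| Linear classifiers | $E_b$ | $E_b$ | $2\kappa\, n\log b$ |

The last entry is our main result. It is caused by atypical training samples. With probability roughly $A^{-2n}$, the standard deviation of a feature is underestimated by a factor $A$, and a linear rule then lets this feature outweigh all the others. Clipping the contribution of each block removes the danger. A linear rule can only spread its weight over more blocks, and $\kappa$ measures how far it can go in doing so.

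The power $h$ is familiar from the study of Fisher's separation in [3, 5]. The quantity $1-2\theta$ also occurs in Theorem 1.3 of [5], in a sufficient condition for the consistency of one procedure with an estimated precision matrix. Exponential risk bounds for non-sparse normal mixtures were obtained by Ndaoud [13] and Minsker et al. [11]. We know of no earlier result separating the best linear rule from the best rule in the present model.

Several of our tools are borrowed. Empirical Bayes weights were used for classification by Efron [4] and Greenshtein and Park [7], and our isotonic weights are a form of the Grenander estimate of the local false discovery rate of Strimmer [15]. Geisser [6] showed that an unknown covariance matrix leads to Student predictive densities. The use of damped summands to restore Gaussian deviations is familiar from Catoni [1].

Section 2 describes the model. Section 3 obtains the benchmark $E_b$ for known $\Sigma$. Section 4 treats unrestricted, linear and polynomial classifiers for unknown $\Sigma$. Section 5 contains concluding remarks, and the lemmas are proved in Section 6.

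All limits are taken as $b\to\infty$. The positive constants $c,C$ may change from line to line. They and all $o(\cdot)$ terms are uniform over the parameter set. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the maximum norm, $\mathbb I$ for an indicator, $z_+=\max(z,0)$, and $\Phi$ for the standard normal cdf.

## 2. Model and problem

The training data $\mathcal T$ consist of two independent samples of size $n$ from $\Pi_1=N_p(0,\Sigma)$ and $\Pi_2=N_p(\mu,\Sigma)$. An independent vector $X_0$ comes from one of these populations. A classifier $\psi=\psi(X_0;\mathcal T)\in[0,1]$ is the probability of assigning $X_0$ to $\Pi_1$, and its risk is
$$\mathcal R(\psi)=\tfrac12\mathbf E_{\Pi_2}\psi+\tfrac12\mathbf E_{\Pi_1}(1-\psi).$$
The expectations include the training data. The larger of the two error probabilities lies between $\mathcal R$ and $2\mathcal R$, so our results apply to it as well.

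### 2.1. Asymptotic regime and classes of rules

Fix an integer $d\ge1$ and numbers $\theta,\beta\in(0,1)$ and $r>0$. Let $p=bd$ and
$$n=\lfloor b^\theta\rfloor,\quad s=\lfloor b^{1-\beta}\rfloor,\quad \varepsilon=s/b,\quad \tau=\sqrt{2r\log b},\quad \Delta=\tau/\sqrt n. \tag{2.1}$$
The matrix $\Sigma$ is block-diagonal with positive definite $d\times d$ blocks $\Sigma_{[k]}$. The strength of block $k$ is $\Delta_k^2=\mu_{[k]}^\top\Sigma_{[k]}^{-1}\mu_{[k]}$. As in [14], the parameter set $\mathbf M$ consists of all $(\mu,\Sigma)$ such that $\Delta_k\ge\Delta$ on a set $S$ of $s$ *useful* blocks and $\Delta_k=0$ on the other, *useless*, blocks. The *error exponent* of $\psi$ is
$$\mathcal E(\psi)=-\log\sup_{(\mu,\Sigma)\in\mathbf M}\mathcal R(\psi).$$

Let $\mathcal P_D$ be the class of rules $\mathbb I\{Q(X_0)\le0\}$, where $Q$ is a polynomial of degree at most $D$ whose coefficients are arbitrary measurable functions of $\mathcal T$. The coefficients may depend on $\beta$ and $r$, and on $\Sigma$ when it is known. The members of $\mathcal P_1$ are the *linear classifiers*.

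### 2.2. Classification regions

Let $f_0$ and $f_1$ be the densities of the square roots of $\chi^2_d(0)$ and $\chi^2_d(\tau^2)$, and let $L=f_1/f_0$. Put
$$\gamma=\frac{\varepsilon L}{1+\varepsilon L},\qquad H=s\int\gamma f_1=\int\gamma^2(sf_1+bf_0),\qquad E_b=\frac{\Delta^2H}{8}. \tag{2.2}$$
One may think of $H$ as the effective number of useful blocks. For $v\ge0$, write $t_v=v\sqrt{2\log b}$ and
$$e_0(v)=1-v^2,\qquad e_1(v)=1-\beta-(v-\sqrt r)_+^2,\qquad e(v)=\min\{e_1(v),\,2e_1(v)-e_0(v)\}. \tag{2.3}$$
The function $2e_1-e_0$ is strictly increasing on $[0,2\sqrt r]$, and
$$2e_1(v)-e_0(v)=1-2\beta+2r-(2\sqrt r-v)^2,\qquad v\ge\sqrt r. \tag{2.4}$$
The maximum $h$ of $e(v)$ is attained at $v_*$, where
$$(h,v_*)=\begin{cases}\big(1-2\beta+2r,\ 2\sqrt r\big),& r\le\beta/3,\\ \big(1-(\beta+r)^2/(4r),\ (\beta+r)/(2\sqrt r)\big),&\beta/3<r<\beta,\\ \big(1-\beta,\ \sqrt r\big),& r\ge\beta.\end{cases} \tag{2.5}$$

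**Lemma 1.** *We have $H=b^{h+o(1)}$ and $s\varepsilon=o(H)$. For fixed $v\ge0$,*
$$b\int_{t_v}^\infty f_0=b^{e_0(v)+o(1)},\qquad s\int_{t_v}^\infty f_1=b^{e_1(v)+o(1)}.$$

Let $\rho$ be the usual detection boundary: $\rho(\beta)=(\beta-1/2)_+$ for $\beta\le3/4$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. By (2.5), for $0<t<1$ we have $h>t$ exactly when $\beta<1-t$ and $r>(1-t)\rho(\beta/(1-t))$. Thus $h>\theta$ describes the classification region of [5, 8, 14]. **We assume $h>\theta$ throughout**, so that $E_b$ grows like a power of $b$. Define
$$\mathcal D_-(\theta)=\{(\beta,r):\theta<h<2\theta\},\qquad \mathcal D_+(\theta)=\{(\beta,r):h>2\theta\}.$$
The second region is nonempty when $\theta<1/2$. It meets the strip $\beta>(1-\theta)/2$ considered in [14] when $\theta<1/3$.

In $\mathcal D_+(\theta)$, put $v_1=\max\{\sqrt r,\ 2\sqrt r-\sqrt{1+2r-2\beta-2\theta}\}$ and
$$\kappa=e_1(v_1)-\theta=1-\beta-\theta-\Big(\sqrt r-\sqrt{1+2r-2\beta-2\theta}\Big)_+^2. \tag{2.6}$$
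Since $e(v_*)>2\theta$, relation (2.4) shows that the radicand is positive and that $v_1\le v_*$, strictly so if $r<\beta$. Consequently,
$$\kappa>\theta,\qquad e(v)>2\theta\ \text{ for all } v>v_1 \text{ close enough to } v_1. \tag{2.7}$$

### 2.3. A prior distribution

Our lower bounds on the risk use a prior of a standard type (see Johnstone [10]). Take $\Sigma=I$ and form $s$ disjoint groups of $\ell=\lfloor b/s\rfloor$ blocks. Independently in each group, choose one block at random and give it a mean uniformly distributed on the sphere of radius $\Delta$. All other means are zero.

Let $\mathbb P$ and $\mathbb E$ refer to the resulting joint law of $(\mu,\mathcal T)$. Let $y_k$ be $\sqrt n$ times the norm of the mean of the second sample in block $k$. Given $\mathcal T$, the groups are independent. A block $k$ belonging to a group is useful with posterior probability $\pi_k=L(y_k)/\sum_jL(y_j)$, where the sum runs over that group. For the leftover blocks, $\pi_k=0$.

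**Lemma 2.** *(i) $\mathbb E\sum_k\pi_k^2\le(1+o(1))H$.*

*(ii) If $r<\beta$ and $\sqrt r\le v\le2\sqrt r$, then $\mathbb E\sum_k\pi_k^2\,\mathbb I(y_k\le t_v)\le b^{2e_1(v)-e_0(v)+o(1)}+o(1)$.*

## 3. Classification when $\Sigma$ is known

### 3.1. Block statistics and weights

The definitions and lemmas of this subsection cover both known and unknown $\Sigma$. Set aside $m=\lceil\log b\rceil$ observations $X_1',\dots,X_m'$ of the second sample, and call the other $2n-m$ observations the *fitting data*. Let $\hat\mu$ be the mean of what remains of the second sample.

If $\Sigma$ is known, put $\widehat\Sigma_{[k]}=\Sigma_{[k]}$. Otherwise let $\widehat\Sigma_{[k]}$ be the pooled unbiased estimator from the fitting data, with the first sample centred at zero. It has $\nu=2n-m-1$ degrees of freedom and is independent of $\hat\mu$. Define
$$Y_k=\sqrt{n-m}\,\hat\mu_{[k]},\qquad T_k=\big(Y_k^\top\widehat\Sigma_{[k]}^{-1}Y_k\big)^{1/2},\qquad a_k=\widehat\Sigma_{[k]}^{-1}Y_k/T_k. \tag{3.1}$$
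For a useless block, $T_k^2$ has a central chi-square or a scaled $F$ distribution. Let $U_k$ be the corresponding exact p-value, and let $0=U_{(0)}<U_{(1)}<\dots<U_{(b)}$ be the ordered values.

For $g\in[0,1]^b$, let $g_{(i)}$ be the weight of the block with p-value $U_{(i)}$, and set $g_{(b+1)}=0$. Call $g$ *admissible* if $g_{(i)}$ is nonincreasing in $i$ and $g_k=0$ whenever $T_k<1$. We estimate the weight $G(g)=\sum_{k\in S}g_k$ of the useful blocks by
$$\widehat G(g)=\sum_{i=1}^b(g_{(i)}-g_{(i+1)})(i-bU_{(i)})=\sum_{i=1}^b g_{(i)}\{1-b(U_{(i)}-U_{(i-1)})\}. \tag{3.2}$$
Let $\hat g$ maximize $\Gamma(g)=2\widehat G(g)-\|g\|^2$ over admissible $g$. This is a bounded isotonic regression of the numbers in braces.

Let $\phi$ be either the identity, denoted by $\mathrm{id}$, or the function $\mathrm{clip}(z)=\max\{-\log b,\min(z,\log b)\}$. Our classifiers have the form
$$\psi_{g,\phi}=\mathbb I\Big\{W(X_0)\le\frac1{2m}\sum_{i=1}^mW(X_i')\Big\},\qquad W(X)=\sum_{k=1}^b g_k\,\phi(a_k^\top X_{[k]}). \tag{3.3}$$
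They are invariant under invertible linear maps of each block, so we take $\Sigma=I$ when analysing them. Put $\sigma_k=\|a_k\|$ if $\phi=\mathrm{id}$, and $\sigma_k=\min(\|a_k\|,\log b)$ if $\phi=\mathrm{clip}$. Let
$$V=\sum_k g_k^2\max(1,\sigma_k^2),\qquad \delta=(\log b)^{-2},$$
and let $\mathcal R_c$ be the risk of (3.3) conditional on the fitting data. We use the convention $0/0=0$.

**Lemma 3.** *Let $g$ be admissible and a function of $T_1,\dots,T_b$, and let $x\ge1$. Outside an event of probability at most $3e^{-x}$, at most $4x$ blocks have $\|a_k\|^2>1+\delta$, and*
$$\mathcal R_c\le\exp\Big\{-(1-o(1))\frac{\Delta^2}8\Big(\frac{G(g)}{\sqrt V}-C\sqrt x\Big)_+^2\Big\}.$$

**Lemma 4.** *Let $x\ge1$.*

*(i) Outside an event of probability at most $be^{-x}$, for every $i$ at least $i-bU_{(i)}-\sqrt{2xi}$ of the $i$ smallest p-values belong to useful blocks, and $G(g)\ge\widehat G(g)-2\|g\|\sqrt{x\log b}$ for every admissible $g$.*

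*(ii) If $x=o(H)$, then $\Gamma(\hat g)\ge(1-o(1))H$ outside an event of probability at most $e^{-x}$.*

### 3.2. The optimal error exponent

**Theorem 1.** *Let $\Sigma$ be known. Then $\sup_\psi\mathcal E(\psi)\sim E_b$, and the linear classifier $\psi_{\hat g,\mathrm{id}}$ has exponent $(1+o(1))E_b$.*

*Proof. Attainment.* Take $x=2E_b$, so that $x\log^2b=o(H)$. Discard the exceptional events of Lemmas 3 and 4, whose total probability is at most $(b+4)e^{-2E_b}$. Then $2\widehat G(\hat g)\ge H'+\|\hat g\|^2$ with $H'\sim H$. Hence
$$\widehat G(\hat g)^2\ge\max\{H'\|\hat g\|^2,\ H'^2/4\}.$$
If $V\le(1+\delta)\|\hat g\|^2+o(H)$, it follows that $\widehat G(\hat g)^2/V\ge(1-o(1))H$. Since $V\ge\|\hat g\|^2$, we also have $G(\hat g)/\sqrt V\ge\widehat G(\hat g)/\sqrt V-o(\sqrt H)$. Lemma 3 now gives
$$V\le(1+\delta)\|\hat g\|^2+o(H)\quad\Longrightarrow\quad\mathcal R_c\le e^{-(1-o(1))E_b}. \tag{3.4}$$
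This implication holds for either $\phi$, whether or not $\Sigma$ is known. For known $\Sigma$ we have $\|a_k\|=1$ and $V=\|\hat g\|^2$, which proves attainment.

*Optimality.* We apply the tilting argument of Chernoff [2] under the prior of Section 2.3. The problem becomes one of testing two simple hypotheses from $s$ independent, identically distributed groups. For one group, the likelihood ratio of $\Pi_2$ to $\Pi_1$ is the posterior mean $\Lambda$ of $\exp(\mu^\top X_0-\Delta^2/2)$, with both vectors restricted to the group.

Let $\mathbf E$ denote expectation under the first hypothesis, and put $\zeta=\Delta^2H/s$. If $\mu,\mu'$ are independent posterior draws, then $\mu^\top\mu'$ is at most $\Delta^2$ and vanishes unless they select the same block. By Lemma 2(i),
$$\mathbf E(\Lambda-1)^2=\mathbf Ee^{\mu^\top\mu'}-1\le(1+o(1))\zeta.$$
Jensen's inequality gives $\mathbf E|\Lambda-1|^j\le C_j\Delta^j$ for each $j\ge1$. Splitting according to whether $|\Lambda-1|\le\sqrt\Delta$, and taking $j$ large, we obtain
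$$\mathbf E|\Lambda-1|^3\le2\sqrt\Delta\,\zeta+C_j\Delta^{(j+3)/2}=o(\zeta).$$

For all $z>0$,
$$\sqrt z\ge1+\tfrac12(z-1)-\tfrac18(z-1)^2-C|z-1|^3,$$
$$|\sqrt z\log z-(z-1)|\le C|z-1|^3,\qquad \sqrt z\log^2z\le C(z-1)^2.$$
Thus $\varrho=\mathbf E\sqrt\Lambda\ge1-(1+o(1))\zeta/8$. Under the law with density $\sqrt\Lambda/\varrho$, the variable $\log\Lambda$ has mean $o(\zeta)$ and second moment $O(\zeta)$. The total log-likelihood ratio $\mathcal L$ therefore satisfies $\widetilde{\mathbf E}|\mathcal L|\le o(s\zeta)+C\sqrt{s\zeta}=o(E_b)$ under the product of these laws. Every classifier has average risk at least
$$\tfrac12\mathbf E\min(1,e^{\mathcal L})=\tfrac12\varrho^s\,\widetilde{\mathbf E}e^{-|\mathcal L|/2}\ge e^{-(1+o(1))E_b},$$
again by Jensen's inequality. $\square$

## 4. Classification when $\Sigma$ is unknown

### 4.1. Unrestricted classifiers

**Theorem 2.** *Let $\Sigma$ be unknown. Then $\sup_\psi\mathcal E(\psi)\sim\mathcal E(\psi_{\hat g,\mathrm{clip}})\sim E_b$.*

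*Proof.* Theorem 1 gives the upper bound on the exponent. On the event of Lemma 3 with $x=2E_b$, we have $V\le(1+\delta)\|\hat g\|^2+4x\log^2b$. The last term is $o(H)$, so (3.4) applies. $\square$

### 4.2. Linear classifiers

Let $K$ be the number of blocks with $T_k\ge1$. Define the last-crossing index
$$\hat k=\max\Big\{1\le i\le K:\ \frac{i-bU_{(i)}}{\sqrt i}\ge n\log b\Big\}, \tag{4.1}$$
with $\hat k=0$ if the set is empty. If $\hat k\ge1$, let $\check g$ be the indicator of the $\hat k$ blocks with the smallest p-values. Otherwise let $\check g=\hat g$. The classifier $\psi_{\check g,\mathrm{id}}$ is linear and uses neither $\beta$ nor $r$.

**Theorem 3.** *Let $\Sigma$ be unknown, and let $\kappa$ be given by (2.6). Then*
$$\sup_{\psi\in\mathcal P_1}\mathcal E(\psi)\sim\mathcal E(\psi_{\check g,\mathrm{id}})\sim\begin{cases}E_b,&(\beta,r)\in\mathcal D_-(\theta),\\ 2\kappa\,n\log b,&(\beta,r)\in\mathcal D_+(\theta).\end{cases}$$
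*In $\mathcal D_+(\theta)$, the best linear rule therefore retains only a fraction $b^{2\theta-h+o(1)}$ of the optimal exponent.*

We need three more lemmas. Given $A\ge1$ and $J\subset\{1,\dots,p\}$, let $R_J$ be the diagonal matrix with entries $A$ on $J$ and $1$ elsewhere. If $(\mu,I)\in\mathbf M$, then $(R_J\mu,R_J^2)\in\mathbf M$. Let $\mathcal R_J(\mu,\mathcal T)$ be the risk of the fixed rule $\psi(\cdot\,;\mathcal T)$ when $X_0$ is generated with the latter parameters.

**Lemma 5.** *Let $j_0\ge1$ be fixed and $A=A_b\ge1$ be nonrandom. Suppose that, with $\mathbb P$-probability at least $1/2$, some set $J$ with $|J|\le j_0$ has $\mathcal R_J(\mu,\mathcal T)\ge e^{-n}$. Then $\mathcal E(\psi)\le2j_0n\log A+O(n)$.*

**Lemma 6.** *Let $\Sigma=I$ and $\Xi=\sum_k\|a_k\|^2\,\mathbb I(\|a_k\|^2\ge12d)$. For every fixed $c>0$,*
$$\mathbf P(\Xi>b^c)\le\exp\{-(c-o(1))n\log b\}.$$

Let $N_1(v)$ and $N_0(v)$ be the numbers of useful and useless blocks with $T_k>t_v$.

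**Lemma 7.** *Fix $v\ge0$.*

*(i) If $\Delta_k=\Delta$ on $S$, then $\mathbf EN_j(v)=b^{e_j(v)+o(1)}+o(1)$ for $j=0,1$.*

*(ii) Let $v\ge\sqrt r$ and $1\le x\le b^{e(v)-c}$ for a fixed $c>0$. For any parameter in $\mathbf M$, outside an event of probability at most $3e^{-x}$,*
$$N_1(v)\ge b^{e_1(v)-o(1)}\quad\text{and}\quad \frac{i-bU_{(i)}}{\sqrt i}\ge b^{e(v)/2-o(1)}\ \text{ for } i=N_0(v)+N_1(v).$$

*Proof of Theorem 3. Optimality.* In $\mathcal D_-(\theta)$ this follows from Theorem 1. Let $(\beta,r)\in\mathcal D_+(\theta)$, and consider any linear rule with coefficient vector $w=w(\mathcal T)$. Whatever the intercept, its risk given $\mathcal T$ is at least $\Phi\big(-|w^\top\mu|/(2\sqrt{w^\top\Sigma w})\big)$.

Let $J$ consist of one coordinate at which $|w_j|$ is largest. Then $\|R_Jw\|\ge\max(\|w\|,A\|w\|_\infty)$ and, under the prior, $|w^\top R_J\mu|\le|w^\top\mu|+A\Delta\|w\|_\infty$. Since $\Phi(-(\sqrt n+\Delta)/2)\ge e^{-n}$ for large $b$, Lemma 5 yields
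$$\mathbb P\big\{|w^\top\mu|\le\sqrt n\max(\|w\|,A\|w\|_\infty)\big\}\ge\tfrac12\quad\Longrightarrow\quad\mathcal E(\psi)\le2n\log A+O(n). \tag{4.2}$$

Let $\bar\mu=\mathbb E(\mu\mid\mathcal T)$. Posterior independence of the groups gives $\operatorname{Var}(w^\top\mu\mid\mathcal T)\le\Delta^2\|w\|^2$. Hence $|w^\top(\mu-\bar\mu)|\le\|w\|$ with probability at least $1-\Delta^2$. Also $\|\bar\mu_{[k]}\|\le\Delta\pi_k$, so for every $v$,
$$|w^\top\bar\mu|\le\Delta\sqrt d\,\|w\|_\infty\sum_{y_k>t_v}\pi_k+\Delta\|w\|\Big(\sum_{y_k\le t_v}\pi_k^2\Big)^{1/2}.$$
The first sum has expectation $s\int_{t_v}^\infty f_1=b^{e_1(v)+o(1)}$.

If $v_1=\sqrt r$, take $v=0$. The second sum then vanishes and $e_1(v)=e_1(v_1)$. If $v_1>\sqrt r$, then $v_*>\sqrt r$ and so $r<\beta$. In that case take $v\in(\sqrt r,v_1)$. By (2.4) and Lemma 2(ii), the second sum has expectation at most $n^2b^{-c}$.

In both cases, Markov's inequality shows that with probability tending to one, uniformly in the rule,
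$$|w^\top\mu|\le\Delta\, b^{e_1(v)+o(1)}\|w\|_\infty+o(\sqrt n)\|w\|.$$
Thus (4.2) applies with $A=b^{e_1(v)-\theta+o(1)}$. Letting $v\uparrow v_1$ in the second case, we obtain $\mathcal E(\psi)\le(2\kappa+o(1))n\log b$.

*Attainment.* Write $G=G(\check g)$. Apply Lemmas 3 and 4(i) with $x=n\log^2b$. Their exceptional events are negligible on the scale $e^{-Cn\log b}$. Outside them, on $\{\hat k\ge1\}$, we have
$$G\ge\tfrac12(n\log b)\sqrt{\hat k}.$$
Since $\hat k\ge G$, this also gives $G\ge(n\log b)^2/4\ge b^{2\theta}$.

Fix $\lambda\ge2\theta$ and $0<c<2(\lambda-\theta)$. If in addition $G\ge b^\lambda$ and $\Xi\le b^c$, then
$$V\le12d\,\hat k+\Xi\le CG^2/(n\log b)^2.$$
Lemma 3 then gives $\mathcal R_c\le\exp(-c'n\log^3b)$ for some $c'>0$. By Lemma 6, letting $c\uparrow2(\lambda-\theta)$,
$$\mathbf E\big[\mathcal R_c\,\mathbb I(\hat k\ge1,\ G\ge b^\lambda)\big]\le\exp\{-(2(\lambda-\theta)-o(1))n\log b\}. \tag{4.3}$$

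In $\mathcal D_+(\theta)$, choose $v>v_1$ as in (2.7). Lemma 7(ii) shows that, outside an event of probability $3e^{-x}$, the index $N_0(v)+N_1(v)$ belongs to the set in (4.1). Then $\hat k\ge1$ and $G\ge N_1(v)\ge b^{e_1(v)-o(1)}$. Apply (4.3), and let $\lambda\uparrow e_1(v)$ and then $v\downarrow v_1$. The exponent is at least $(2\kappa-o(1))n\log b$.

In $\mathcal D_-(\theta)$ we have $E_b=o(n)$. By (4.3) with $\lambda=2\theta$, the event $\{\hat k\ge1\}$ contributes $o(e^{-E_b})$ to the risk. On $\{\hat k=0\}$ the rule is $\psi_{\hat g,\mathrm{id}}$. Lemma 3, now with $x=2E_b$, and Lemma 6 give
$$V\le(1+\delta)\|\hat g\|^2+48dx+b^{h/2}$$
outside an event of probability $o(e^{-E_b})$. An application of (3.4) completes the proof. $\square$

**Remark 1.** The optimality argument uses only matrices that differ from $I$ in one diagonal entry. For a rule that is invariant under changes of measurement units, the risks at $(R_J\mu,R_J^2)$ and $(\mu,I)$ are equal. For such linear rules, which include those of [14] for unknown $\Sigma$, the lower bound $b^{-(2\kappa+o(1))n}$ on the maximal risk holds already at $\Sigma=I$.

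### 4.3. Thresholding at the maximum

The rules of [3, 5, 14] put the threshold where a weighted empirical process is largest. Fix $\alpha_0\in(0,1/2)$ and $\sigma\in\{-1/2,0,1/2\}$, and let
$$\hat k_q=\operatorname*{arg\,max}_{1\le i\le\alpha_0b}\frac{\sqrt b\,(i/b-U_{(i)})}{q(i/b)},\qquad q(u)=\sqrt{u(1-u)}\Big(\log\log\frac1{u(1-u)}\Big)^{1/2+\sigma}.$$
The choice $\sigma=-1/2$ is higher criticism, and the other two are proposed in [14]. Here the p-values may be computed from the fitting data or from all the training data.

**Theorem 4.** *Let $\Sigma$ be unknown, $(\beta,r)\in\mathcal D_+(\theta)$ and $r<\beta$. Every linear classifier that uses only the $\hat k_q$ blocks with the smallest p-values has exponent at most $(2\kappa_0+o(1))n\log b$, where*
$$\kappa_0=e_1(v_*)-\theta=1-\beta-\theta-\min\Big\{r,\frac{(\beta-r)^2}{4r}\Big\}<\kappa.$$

*Proof.* We work under $\mathbb P$, and all assertions hold with probability tending to one. Lemmas 4(i) and 7 are also valid for $m=0$, with the same proofs. The objective equals $(i-bU_{(i)})/\sqrt i$ times a positive factor that is $b^{o(1)}$ uniformly in $i$. Apply Lemma 7(ii) at $v_*$ with $x=\log b$. The index appearing there is $o(b)$, so the maximum is at least $b^{h/2-o(1)}$.

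Fix $v\in(0,v_*)$. The function $2e_1-e_0$ increases strictly on $[0,v_*]$ to the value $h$. Hence there is a fixed grid $0=u_0<\dots<u_l=v$ with $2e_1(u_{j-1})-e_0(u_j)<h$ for all $j$. If the $i$th largest $T_k$ lies in $(t_{u_{j-1}},t_{u_j}]$, then Lemma 4(i) with $x=2\log b$ gives
$$\frac{i-bU_{(i)}}{\sqrt i}\le\frac{N_1(u_{j-1})}{\sqrt{N_0(u_j)}}+2\sqrt{\log b}\le b^{h/2-c}.$$
The last step uses Lemma 7(i) and Chebyshev's inequality for binomial counts, since $e_0,e_1\ge h>0$ on $[0,v_*]$.

Therefore every retained block has $T_k>t_v$, and
$$|w^\top\mu|\le\Delta\sqrt d\,N_1(v)\|w\|_\infty\le\Delta\, b^{e_1(v)+o(1)}\|w\|_\infty.$$
Apply (4.2) with $A=b^{e_1(v)-\theta+o(1)}$ and let $v\uparrow v_*$. Finally, $\kappa_0<\kappa$ because $\sqrt r\le v_1<v_*$. $\square$

For example, let $\theta=0.1$, $\beta=0.5$ and $r=0.16$. The optimal exponent is $b^{0.22+o(1)}$. The best linear exponent is asymptotically about $0.794\,b^{0.1}\log b$, and thresholding at the maximum gives at most $(0.48+o(1))\,b^{0.1}\log b$.

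### 4.4. Polynomial classifiers

Quadratic discriminant functions and polynomial kernels do not repair the loss.

**Theorem 5.** *Let $\Sigma$ be unknown and $D\ge1$ be fixed. Then*
$$\sup_{\psi\in\mathcal P_D}\mathcal E(\psi)\le(8D+o(1))\,n\log b.$$
*In $\mathcal D_+(\theta)$, this supremum is thus of exact order $n\log b=o(E_b)$.*

*Proof.* Fix $\mathcal T$ and a vector $\mu$ in the support of the prior. We may assume $Q\ne0$, since otherwise the risk given $\mathcal T$ is $1/2$. Take $A=b^2\log b$. Let $\mathcal N(J)$ be the sum of the absolute values of the coefficients of $z\mapsto Q(R_Jz)$, and choose $J$ to maximize $b^{-|J|}\mathcal N(J)$. Comparison with the empty set gives $b^{|J|}\le A^D$, so $|J|\le2D$ for large $b$.

For $j\notin J$ we have $\mathcal N(J\cup\{j\})\le b\,\mathcal N(J)$. The monomials containing $z_j$ therefore contribute at most $b\,\mathcal N(J)/A$ to $\mathcal N(J)$. Summing over $j$, we can write
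$$Q(R_Jz)/\mathcal N(J)=Q_1(z_J)+Q_2(z),$$
where the absolute coefficients of $Q_2$ sum to at most $pb/A=d/\log b$, and those of $Q_1$ sum to a number in $[1/2,1]$.

Under the parameters $(R_J\mu,R_J^2)$ we have $X_0=R_JZ$, with $Z\sim N(0,I)$ or $Z\sim N(\mu,I)$. In both cases $\mathbf E|Q_2(Z)|\le C/\log b$. The two laws of $Z_J$ are within $\sqrt{2D}\,\Delta=o(1)$ in total variation.

After relabelling the variables, $Q_1$ ranges over a compact set of nonzero polynomials in $2D$ variables. Each of them vanishes only on a null set. By compactness, the standard normal probability of $\{|Q_1|\le\eta\}$ tends to zero as $\eta\to0$, uniformly in $Q_1$. Hence $\psi=\mathbb I\{Q_1(Z_J)\le0\}$ with probability $1-o(1)$ under both populations, and $\mathcal R_J(\mu,\mathcal T)\ge1/2-o(1)$. Now apply Lemma 5 with $j_0=2D$. $\square$

## 5. Concluding remarks

In the block-diagonal model, neither linearity nor ignorance of $\Sigma$ affects the error exponent on its own. Together they reduce it by a power of $b$ as soon as $\beta<1-2\theta$ and
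$$r>(1-2\theta)\,\rho\Big(\frac{\beta}{1-2\theta}\Big).$$
The loss concerns the risk averaged over training samples, and it is invisible at the level of consistency.

The absence of known bounds on the covariance blocks matters. If their eigenvalues are known to lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$, one can set $a_k=0$ whenever $\widehat\Sigma_{[k]}$ has an eigenvalue below $c_1/2$. This affects only the blocks called irregular in Section 6 and bounds all the score variances, so the proof of Theorem 2 applies without clipping.

We have not treated linear rules on the curve $h=2\theta$ itself, nor found the exact constant for polynomial rules of degree $D\ge2$.

## 6. Proof of Lemmas

**Proof of Lemma 1.** If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $L(y)=e^{-\tau^2/2}\mathbf E\cosh(\tau yu_1)$. Therefore
$$0\le(\log L)'\le\tau,\qquad c(1+\tau y)^{-d}\le L(y)e^{-\tau y+\tau^2/2}\le1. \tag{6.1}$$
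The lower bound comes from the cap $\{u_1\ge1-1/(1+\tau y)\}$.

Since $f_0(y)$ is proportional to $y^{d-1}e^{-y^2/2}$, we get $f_0(t_v)=b^{-v^2+o(1)}$ and $f_1(t_v)=b^{-(v-\sqrt r)^2+o(1)}$, uniformly on compact subsets of $(0,\infty)$. These remain valid as upper bounds near zero, and large $v$ contribute negligibly to the integrals. The two tail estimates follow.

Next, $\gamma$ is within a factor 2 of $\min(1,\varepsilon L)$. So $s\gamma f_1$ at $t_v$ equals $b^{e(v)+o(1)}$ for $v\ge\sqrt r$, and is at most $b^{e(\sqrt r)+o(1)}$ for smaller $v$. Integration gives $H=b^{h+o(1)}$. Finally, $h\ge e(\sqrt r)>1-2\beta$, whence $s\varepsilon=o(H)$. $\square$

**Proof of Lemma 2.** Let $y_*$ have density $f_1$, and put $L_*=L(y_*)$. Let $L'$ be an independent sum of $\ell-1$ independent variables $L(y)$ with $y\sim f_0$. Since $\pi_k$ is the posterior probability that $k\in S$, for $t\in[0,\infty]$ we have
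$$\mathbb E\sum_k\pi_k^2\,\mathbb I(y_k\le t)=s\,\mathbf E\Big[\frac{L_*}{L_*+L'}\,\mathbb I(y_*\le t)\Big]. \tag{6.2}$$
By (6.1), the variable $\{\log(\varepsilon L_*)-(r-\beta)\log b\}/\tau$ converges in law to $N(0,1)$. Thus $H\sim s$ if $r>\beta$, which proves (i) in that case, and $H\sim s/2$ if $r=\beta$.

Let $r\le\beta$. Replace by zero each summand of $L'$ that exceeds $\ell/\log^3b$. The new summands have mean $\alpha_b=\mathbf P(L_*\le\ell/\log^3b)$, which tends to $1$ if $r<\beta$ and to $1/2$ if $r=\beta$. Chernoff's inequality for bounded nonnegative variables gives
$$\mathbf P\big\{L'<(1-(\log b)^{-1/2})\alpha_b(\ell-1)\big\}\le e^{-c\log^2b}.$$
Recall that $\ell\varepsilon\to1$. If $r=\beta$, then (6.2) is at most $(1/2+o(1))s$, by the normal limit above. If $r<\beta$, it is at most $(1+o(1))s\int_0^t\gamma f_1+o(1)$. This proves (i).

For (ii), use $\gamma f_1\le\varepsilon Lf_1\le C\varepsilon y^{d-1}e^{\tau^2-(y-2\tau)^2/2}$, integrate up to $t_v\le2\tau$, and compare with (2.4). $\square$

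**Proof of Lemma 3.** Write $Y_k=\vartheta_k+Z_k$, where $\vartheta_k=\sqrt{n-m}\,\mu_{[k]}$ and $Z_k\sim N_d(0,I)$, and put $u_k=Y_k/\|Y_k\|$. Call block $k$ *regular* if $\|\widehat\Sigma_{[k]}^{-1}-I\|\le\delta$ and $\|Z_k\|\le3\sqrt{\log b}$. The first condition fails with probability at most $Ce^{-cn\delta^2}$, so a block is irregular with probability at most $b^{-4}$ for large $b$. We always have $\|a_k\|^2\le\|\widehat\Sigma_{[k]}^{-1}\|$, and on regular blocks
$$\big|T_k-\|Y_k\|\big|\le\delta\|Y_k\|,\qquad\|a_k-u_k\|\le3\delta,\qquad\|a_k\|^2\le1+\delta. \tag{6.3}$$

Let $B$ be the set of irregular blocks. Hölder's inequality with exponents $3/2$ and $3$ gives $\mathbf E[e^{(1+\|Z_k\|^2)/4}\,\mathbb I(k\in B)]\le Cb^{-4/3}$. By independence and Markov's inequality, outside an event of probability $2e^{-x}$,
$$\sum_{k\in B}(1+\|Z_k\|^2)\le4x. \tag{6.4}$$
This proves the first assertion.

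Next we control the directions. Put $\eta=\tau^{-1/2}$ and, for $k\in S$,
$$I_k=\mathbb I\{\|Y_k\|\ge1/2,\ u_k^\top\vartheta_k<(1-\eta)\|\vartheta_k\|\}.$$
By rotation invariance, $T_k/\|Y_k\|$ is independent of $Y_k$. Condition on all the pairs $(\|Y_k\|,T_k)$. Then $g$ is fixed, and the $u_k$ are independent with densities proportional to $\exp(\|Y_k\|\vartheta_k^\top u)$ on the sphere. Comparison with the cap $\{u^\top\vartheta_k\ge(1-\eta/2)\|\vartheta_k\|\}$ shows that the conditional mean of $I_k$ is at most $C\eta^{-d}e^{-c\tau\eta}=o(1)$. By Hoeffding's inequality, outside an event of probability $e^{-x}$,
$$\sum_{k\in S}g_kI_k\le o(1)G(g)+\|g\|\sqrt x. \tag{6.5}$$

Now condition on the fitting data. The function $F_k(z)=\mathbf E\phi(z+\|a_k\|\xi)$, with $\xi\sim N(0,1)$, is odd and satisfies $0\le F_k'\le\sigma_k/\|a_k\|$. The score $W$ has mean zero under $\Pi_1$. Under $\Pi_2$ its mean is $M=\sum_{k\in S}g_kM_k$, where $M_k=F_k(a_k^\top\mu_{[k]})$. Since $a_k^\top\vartheta_k=T_k-a_k^\top Z_k\ge-\|a_k\|\|Z_k\|$, every block satisfies
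$$M_k\ge-\sigma_k\|Z_k\|/\sqrt{n-m}. \tag{6.6}$$

For regular blocks, (6.6) gives $M_k\ge-C\Delta$. If a useful block is regular and has $g_k>0$ and $I_k=0$, then (6.3) gives $a_k^\top\mu_{[k]}\ge(1-\eta-3\delta)\Delta$. As $F_k'=1-o(1)$ on $[0,\Delta]$, such a block has $M_k\ge(1-o(1))\Delta$.

For the irregular blocks, (6.4), (6.6) and the Cauchy–Schwarz inequality give $\sum_{k\in B}g_k\le2\|g\|\sqrt x$ and $\sum_{k\in B}g_kM_k\ge-C\sqrt{Vx/n}$. Combining these bounds with (6.5) and $V\ge\|g\|^2$, we get
$$M\ge(1-o(1))\Delta\, G(g)-C\Delta\sqrt{xV}.$$

Each variable $\phi(a_k^\top X_{[k]})$ is sub-Gaussian about its mean with variance factor $\sigma_k^2$, by Gaussian concentration and Hoeffding's lemma. Hence $W(X_0)-(2m)^{-1}\sum_iW(X_i')$ has mean $\mp M/2$ under the two populations and variance factor at most $V(1+1/(4m))$. It follows that
$$\mathcal R_c\le\exp\Big\{-\frac{M_+^2}{8V(1+1/(4m))}\Big\}.\qquad\square$$

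**Proof of Lemma 4.** (i) Let $U^0_{(j)}$ be the $j$th smallest p-value of a useless block. A binomial variable with mean at most $j-\sqrt{2xj}$ reaches $j$ with probability at most $e^{-x}$. So outside an event of probability $be^{-x}$, we have $j-bU^0_{(j)}\le\sqrt{2xj}$ for all $j$.

If $j\ge1$ of the $i$ smallest p-values belong to useless blocks, then $U_{(i)}\ge U^0_{(j)}$, and so $j\le bU_{(i)}+\sqrt{2xi}$. This is the first claim. By (3.2), summation by parts and the Cauchy–Schwarz inequality,
$$\widehat G(g)-G(g)\le\sqrt{2x}\sum_ig_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\|g\|\sqrt{2x(1+\log b)}.$$

(ii) The weights $g_k=\gamma(T_k)\mathbb I(T_k\ge1)$ are admissible. Let $\bar g$ be their expectation for a useless block. The sum $\sum_ig_{(i)}(U_{(i)}-U_{(i-1)})$ is a lower Riemann sum for $\bar g$. Therefore
$$\Gamma(\hat g)\ge\Gamma(g)\ge\sum_k(2g_k-g_k^2)-2b\bar g. \tag{6.7}$$
The right side is nondecreasing in each $T_k$, and $T_k$ is stochastically increasing in $\Delta_k$. We may thus assume $\Delta_k=\Delta$ on $S$.

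Put $z_k=\|Z_k+\tau\vartheta_k/\|\vartheta_k\|\|$ on $S$ and $z_k=\|Z_k\|$ off $S$. These variables have densities $f_1$ and $f_0$, respectively. On regular blocks, (6.3) gives $|T_k-z_k|=o(1/\tau)$. Since $\log\gamma$ is $\tau$-Lipschitz by (6.1), we have $\gamma(T_k)=(1+o(1))\gamma(z_k)$ there.

Irregular blocks change the expectations below by $o(1)$. The cutoff $T_k\ge1$ costs a useful block at most $2\gamma(1)\le2\varepsilon$. Also $\bar g\le2\varepsilon$, because $\int\gamma f_0\le\varepsilon$. By (2.2) and Lemma 1, the right side of (6.7) has expectation at least
$$(1-o(1))\,s\int(2\gamma-\gamma^2)f_1-(1+o(1))\,b\int\gamma^2f_0-Cs\varepsilon-o(1)=(1-o(1))H.$$
Similarly, $\sum_k\mathbf E(2g_k-g_k^2)^2\le4\sum_k\mathbf Eg_k^2\le5H$. The summands are independent and nonnegative. Chernoff's method with $e^{-z}\le1-z+z^2/2$ shows that their sum falls below its mean by $\sqrt{10Hx}=o(H)$ with probability at most $e^{-x}$. $\square$

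**Proof of Lemma 5.** With $\mathbb P$-probability $1-o(1)$, the squares of the $2n$ training values of each coordinate sum to at most $3n$. The ratio of the $N(A\omega,A^2)$ density to the $N(\omega,1)$ density at $z$ is at least $A^{-1}e^{-z^2-\omega^2}$. Since $\|\mu\|_\infty\le1$, on this event the likelihood ratio of $\mathcal T$ under $(R_J\mu,R_J^2)$ to that under $(\mu,I)$ is at least $(A^2e^4)^{-n|J|}$.

There are at most $(p+1)^{j_0}$ sets $J$ with $|J|\le j_0$. Averaging over them and over the prior gives
$$\sup_{\mathbf M}\mathcal R(\psi)\ge(p+1)^{-j_0}(A^2e^4)^{-nj_0}\big(\tfrac12-o(1)\big)e^{-n}.\qquad\square$$

**Proof of Lemma 6.** Put $N=\nu-d+1\sim2n$. Each diagonal entry of $\widehat\Sigma_{[k]}^{-1}$ is distributed as $\nu/\chi^2_N$, and $\|a_k\|^2\le\operatorname{Tr}\widehat\Sigma_{[k]}^{-1}$. The inequality $\mathbf P(\chi_N^2\le Nz)\le(ez)^{N/2}$ gives $\mathbf P(\|a_k\|^2\ge y)\le(3d/y)^{N/2}$ for all $y>0$ and large $b$.

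Let $\xi_k=\|a_k\|^2/(6d)$ if this ratio is at least 2, and $\xi_k=1$ otherwise. Then $\mathbf P(\xi_k\ge y)\le(2y)^{-N/2}$ for $y\ge2$, so
$$\mathbf E\xi_k^{N/2-1}\le1+N2^{-N/2},\qquad\mathbf E\prod_k\xi_k^{N/2-1}\le2.$$
A sum of numbers not smaller than 2 is at most their product. Hence $\Xi\le6d\prod_k\xi_k$, and Markov's inequality yields $\mathbf P(\Xi>b^c)\le2(6d/b^c)^{N/2-1}$. $\square$

**Proof of Lemma 7.** Part (i) follows from Lemma 1 and the comparison of $T_k$ with $z_k$ on regular blocks in the proof of Lemma 4(ii).

For (ii), omit the argument $v$, and let $u$ be the probability that a useless block has $T_k>t_v$. By (i) and stochastic monotonicity, $bu\le b^{e_0+o(1)}+o(1)$ and $\mathbf EN_1\ge b^{e_1-o(1)}$. The assumptions on $v$ and $x$ imply that $x$, $\sqrt{xbu}$ and $su$ are all $o(\mathbf EN_1)$.

Since $\mathbf EN_0=bu-su$, Bernstein's inequality shows that $N_1\ge\mathbf EN_1/2$ and $|N_0-bu|=o(\mathbf EN_1)$ outside an event of probability $3e^{-x}$. For $i=N_0+N_1$ we have $U_{(i)}\le u$. Hence $i-bU_{(i)}\ge N_1/2$ and $i\le2N_1+bu$, and so
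$$\frac{(i-bU_{(i)})^2}{i}\ge c\min\Big\{N_1,\frac{N_1^2}{bu}\Big\}\ge b^{e(v)-o(1)}.\qquad\square$$
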